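\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Characterizing the Robustness Limit of Minimum Divergence Estimation for a High-Dimensional Normal Mean}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many families of divergences have been proposed for robust inference, and several have been completely characterized. These characterizations leave open how much can be gained by searching further. We answer this question for a $d$-dimensional normal mean which is one of $M$ candidates, when a fraction $\eps$ of the $n$ observations is replaced by outliers. We allow every criterion that scores each candidate without reference to its competitors, and hence every kernel or non-kernel divergence. Over a wide range of parameters, the best squared error attainable in this class is of exact order
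$$\frac{\log M}{n}+\eps\min\Big\{\frac dn,\sqrt{\frac dn}\Big\}.$$
Pairwise comparisons attain $(\log M)/n+\eps^2$, so the dependence on dimension is a cost of the minimum divergence principle itself. Every functional density power divergence has squared error at least of order $\eps^2d$. Even under independent contamination, any divergence needs $d^{1-o(1)}$ observations to choose reliably between two normal means a fixed distance apart.
\end{abstract}

\section{Introduction}

A minimum divergence procedure measures the discrepancy between the data and each candidate distribution, and reports the candidate with the smallest discrepancy. Much of its appeal is that the divergence is chosen once and can then be used with any model. The density power divergence (DPD) of~\cite{BHHJ} and its logarithmic version (LDPD; see~\cite{JHHB,FE}) showed that such procedures can resist outliers without any density estimation. Their success started a search for better divergences.

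Ray, Pal, Kar and Basu~\cite{RPKB} characterized the functional density power divergence (FDPD) class in order to delimit this search. Related characterizations appear in~\cite{JB,KF,Kob}. More recently, Roy et al.~\cite{Roy} optimized the asymptotic variance under a breakdown constraint within the generalized alpha-beta family. Each of these results prescribes the algebraic form of the divergence. Our aim is to determine the best robustness available when no form is prescribed. We do so for the normal location family, where a mean with some structure, such as sparsity, has to be found in high dimension.

Some parts of this picture are known. Locally linear estimators have a contamination bias which grows with the dimension~\cite{HS}. Tukey's median has squared error of order $d/n+\eps^2$ when $n$ is large relative to $d$~\cite{CGR2}. Estimators built from robust tests between pairs of candidates replace $d$ by the complexity of the model~\cite{CGR1,BB}. Aiyer et al.~\cite{AMMS} formalize the ranking of models by individual scores, and show that one particular score, the likelihood, cannot rank by total variation. We are not aware of a published lower bound separating all scores from pairwise procedures in the normal family.

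The closest technical work concerns robust testing of a normal mean. Diakonikolas, Kane and Stewart~\cite{DKS} showed that it needs order $d$ observations. Under replacement contamination, Canonne et al.~\cite{CHLLN} give the sample size $\sqrt d/\delta^2+d\eps^2/\delta^4$ at separation $\delta$, up to logarithmic factors. The second term corresponds to our rate for $d\ge n$. A testing lower bound does not, however, apply to ranking. On clean data the likelihood ranks two candidates with a sample size free of $d$, although testing either one needs order $\sqrt d$ observations. Our lower bounds use the idea behind Condorcet's paradox instead. We construct one data set and a closed polygon of candidates, each of which ought to be preferred to the next.

\section{The FDPD in the Normal Location Model}

Let $f_\theta$ be the $N(\theta,I_d)$ density. A sample is an $n\times d$ matrix $x$ with rows $x_1,\dots,x_n$, and $P_\theta$ is the law of a clean sample $X$ with independent rows drawn from $f_\theta$. Let $\mathcal N_k(x)$ be the set of samples differing from $x$ in at most $k$ rows. As in the replacement model of~\cite{DH}, the statistician observes an arbitrary member of $\mathcal N_{\eps n}(X)$. Throughout, $0<\eps\le1/4$. We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for the operator norm, and $\one$ for the vector of ones in $\R^n$. Unless stated otherwise, $c$ and $C$ are positive absolute constants which may change from line to line.

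For $\alpha>0$, the minimum FDPD estimator minimizes
\begin{equation}\label{fdpd}
S(x,\theta)=\varphi\Big(\int f_\theta^{1+\alpha}\Big)-\Big(1+\frac1\alpha\Big)\varphi\Big(\frac1n\sum_{i=1}^nf_\theta^\alpha(x_i)\Big).
\end{equation}
By~\cite{RPKB}, $\varphi$ generates a divergence exactly when $t\mapsto\varphi(e^t)$ is convex and strictly increasing on $[-\infty,\infty)$ and finite on $\R$. The identity gives the DPD and the logarithm gives the LDPD.

For this or any other objective function $S$, define
$$E_k(\theta,\theta'):=\big\{x:\ S(x',\theta')\le S(x',\theta)\ \text{for some }x'\in\mathcal N_k(x)\big\}.$$
On this event, $k$ outliers can make $\theta'$ look at least as good as $\theta$. For Borel $S$ the event is analytic, and hence universally measurable. We first record a finite sample version, uniform over the FDPD class, of the bias described in~\cite{HS}.

\begin{proposition}\label{pfdpd}
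Suppose $\eps n\ge1$ and $\delta:=\eps\sqrt d/36\ge1$. For every FDPD and all $\theta,\theta'$ with $|\theta-\theta'|=\delta$, we have $P_\theta(E_{\eps n}(\theta,\theta'))\ge1/2$.
\end{proposition}

\begin{proof}
The first term of~(\ref{fdpd}) is free of $\theta$, and $\varphi$ is increasing. It therefore suffices to arrange $\sum_iD(x_i')\ge0$, where $D(y)=e^{-\alpha|y-\theta'|^2/2}-e^{-\alpha|y-\theta|^2/2}$. Put $a=\min\{1,\delta\sqrt\alpha\}$. Integrating out the directions orthogonal to $\theta'-\theta$ gives
$$\E_\theta|D(X_1)|\le(1+\alpha)^{-(d-1)/2}\min\{1,2\alpha\delta^2\}\le\frac{2a^2}{\sqrt{\alpha(d-1)}}\le\frac{3a\delta}{\sqrt d}.$$
Hence $\sum_i|D(X_i)|\le\eps na/6$ with probability at least $1/2$. At the point $y=\theta'+(\theta'-\theta)/(\delta\sqrt\alpha)$ we have $D(y)\ge e^{-1/2}(1-e^{-a})\ge a/3$. Replace $\lfloor\eps n\rfloor\ge\eps n/2$ rows by $y$.
\end{proof}

\section{The Class of Minimum Divergence Criteria}

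Proposition~\ref{pfdpd} shows that varying $\varphi$ and $\alpha$ cannot remove the effect of dimension. We now enlarge the class, keeping only the feature that all minimum divergence methods share.

\begin{definition}
A criterion is a Borel function $S:\R^{n\times d}\times\R^d\to[-\infty,\infty]$. A model is a finite set $\Theta\subset\R^d$. The radius $r(S)$ is the infimum of the numbers $r$ with the following property: for every model with $|\Theta|\le M$ and every $\theta\in\Theta$, with $P_\theta$-probability at least $3/4$, every minimizer of $S(x',\cdot)$ over $\Theta$ lies within distance $r$ of $\theta$, for every $x'\in\mathcal N_{\eps n}(X)$.
\end{definition}

\begin{remark}
A criterion may depend on $n,d,\eps,M$ and on the normality of the candidates, but not on the set $\Theta$. The class contains every divergence between $f_\theta$ and the empirical distribution or a density estimate, with tuning parameters chosen from the sample in any way. It also contains trimmed likelihoods and depth functions.
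\end{remark}

\begin{remark}\label{bench}
The standard pairwise procedures (compare~\cite{CGR1}) lie outside the class. For example, minimize over $t\in\Theta$ the function
$$H(t)=\max_{t'\in\Theta\setminus\{t\}}\big|\operatorname{med}_i\langle x'_i-t,t'-t\rangle\big|\big/|t'-t|.$$
The error is at most $2H(\theta)$. If $\log M\le cn$, Hoeffding's inequality then bounds the squared error by $C(\eps^2+(\log M)/n)$ with probability at least $3/4$, in every dimension.
\end{remark}

\section{Characterization of the Best Attainable Radius}

Put $N=\min\{n,d\}$ and
$$\kappa:=\min\Big\{\frac dn,\sqrt{\frac dn}\Big\}=\frac{\sqrt{dN}}{n}.$$
For the lower bound we assume that
\begin{equation}\label{cond}
N\eps^2\ge C_*\log(2N)
\end{equation}
for a sufficiently large absolute constant $C_*$. For fixed $\eps$, this holds as soon as $n$ and $d$ are large.

\begin{theorem}\label{main}
Suppose that~(\ref{cond}) holds, $2\le M\le e^d$, and $\eps\log(1/\eps)\le d/n$. Then
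$$c\Big(\frac{\log M}{n}+\eps\kappa\Big)\le\inf_Sr(S)^2\le C\Big(\frac{\log M}{n}+\eps\kappa\Big),$$
where the infimum is over all criteria.
\end{theorem}

The last hypothesis is automatic when $d\ge n$. We first show that the rate can be attained, and then that it cannot be improved. The standard facts (F1)--(F3) and Lemmas~\ref{lemF}--\ref{hidden} are in the Appendix.

\begin{proposition}\label{upper}
There is a criterion, depending only on $(n,d,\eps)$ and invariant under rigid motions, with the following property. Let $|\Theta|\le M$, $\theta\in\Theta$ and $\eta\in(0,1)$. With $P_\theta$-probability at least $1-\eta-2e^{-n/2}$, for all $x'\in\mathcal N_{\eps n}(X)$ every minimizer $\hat\theta$ satisfies
$$|\hat\theta-\theta|^2\le C\Big(\frac{\log(3M/\eta)}{n}+\eps\kappa+\eps^2\log\frac1\eps\Big).$$
\end{proposition}

\begin{proof}
Put $k=\lfloor\eps n\rfloor$ and $u=\log(3M/\eta)$. Both criteria below are invariant, so we take $\theta=0$. Let $I_0$ be a set of $n-k$ unaltered rows.

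\medskip\noindent\emph{The case $d\ge n$.} Put $L=1000\sqrt{nd}$, and let $A(x,t)$ be the $n\times n$ matrix with entries
$$A(x,t)_{ij}=\big(\langle x_i-t,x_j-t\rangle-d\,1_{\{i=j\}}\big)/L.$$
Write $A_I$ for $A$ with the rows and columns outside $I$ set to zero. Call $I$ admissible for $t$ if $|I|\ge n-k$ and $L\|A(x,t)_I\|\le8\sqrt{nd}$. Filtering by the Gram matrix is also used in~\cite{CHLLN}. With $F$ as in Lemma~\ref{lemF}, define
$$S(x,t)=\min\{F(A(x,t)_I):I\text{ admissible for }t\},\qquad\min\emptyset=\infty.$$

By (F1), $\|XX^\top-dI_n\|\le8\sqrt{nd}$ with probability at least $1-2e^{-n/2}$. In that case $I_0$ is admissible for $0$. For $t\in\Theta\setminus\{0\}$ put
$$\delta=|t|,\qquad z=Xt/\delta,\qquad A_\perp=(XX^\top-zz^\top-dI_n)/L.$$
Then $z\sim N(0,I_n)$ is independent of $A_\perp$, and
\begin{equation}\label{rankone}
A(X,0)=A_\perp+zz^\top/L,\qquad A(X,t)=A_\perp+(z-\delta\one)(z-\delta\one)^\top/L.
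\end{equation}
Let $w=w(A_\perp)$ be the weight vector of Lemma~\ref{lemF} if $\|A_\perp\|\le1/4$, and let $w=0$ otherwise. With probability at least $1-\eta$, for all $t$,
$$|z|\le\sqrt n+\sqrt{2u},\qquad|w^\top z|\le\sqrt{2nu}.$$

Assume these events. Suppose that $S(x',t)\le S(x',0)$ and $\delta^2\ge512u/n$, so that $\sqrt{2nu}\le n\delta/16$. Let $I$ attain $S(x',t)$ and put $J=I\cap I_0$. Then $|J|\ge n-2k\ge n/2$. Both $LA(X,t)_J$ and $LA(X,0)_J$ have norm at most $8\sqrt{nd}$. Evaluating their difference at the normalized indicator of $J$ gives
$$16\sqrt{nd}\ge\delta^2|J|-2\delta\sum_{i\in J}z_i\ge\frac{n\delta^2}2-2\delta\Big(n+\frac{n\delta}{16}\Big)\ge\frac{n\delta^2}{4}-8n.$$
Thus $n\delta^2\le96\sqrt{nd}$. It follows that $|z|^2\le3\sqrt{nd}$, $|z-\delta\one|^2\le220\sqrt{nd}$ and $L\|A_\perp\|\le11\sqrt{nd}$. Lemma~\ref{lemF}(b) therefore applies to both matrices in~(\ref{rankone}). Since $w^\top\one\ge15n/16$,
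$$F(A(X,t))-F(A(X,0))\ge\frac1L\Big[\frac29\Big(\frac{14n\delta}{16}\Big)^2-\frac89\Big(\frac{n\delta}{16}\Big)^2\Big]=\frac{n^2\delta^2}{6L}.$$
On the other hand, Lemma~\ref{lemF}(a) gives
$$S(x',0)\le F(A(X,0))+\pi k,\qquad S(x',t)\ge F(A(X,t)_J)-\pi k\ge F(A(X,t))-3\pi k.$$
Hence $\delta^2\le24\pi kL/n^2\le C\eps\sqrt{d/n}$.

\medskip\noindent\emph{The case $d<n$.} Here we use the resilience estimator of~\cite{SCV}. Let $\bar x_I$ be the mean of the rows in $I$. Among sets $I$ of size $n-k$, take the first one, in a fixed order, which minimizes
$$Q(I)=\max_{B\subseteq I,\,|B|\le k}\Big|\sum_{i\in B}(x_i-\bar x_I)\Big|,$$
and put $S(x,t)=|\bar x_I-t|$.

Let $R=\max_{|B|\le k}|\sum_{i\in B}X_i|$. There are at most $(e/\eps)^{\eps n}$ such sets $B$. By (F1), with probability at least $1-\eta$,
$$R^2\le C\eps n\big(d+\eps n\log(1/\eps)+u\big),\qquad|\langle\bar X,t\rangle|\le|t|\sqrt{2u/n}\quad\text{for all }t\in\Theta.$$
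Averaging over subsets of $I_0$ of size $k$ shows that $k|\bar X_{I_0}|\le R$. For the sample $x'$ we therefore have $Q(I)\le Q(I_0)\le2R$. The means over $I$ and over $I_0$ are then each within $2R/(n-2k)$ of the mean over $I\cap I_0$. Also $|\bar X_{I_0}-n\bar X/(n-k)|\le R/(n-k)$. Together these give $|\bar x'_I-n\bar X/(n-k)|\le10R/n$. If $S(x',t)\le S(x',0)$, then $|t|^2\le2\langle\bar x_I',t\rangle$, and so $|t|\le3\sqrt{2u/n}+20R/n$. This is the required bound.
\end{proof}

The converse needs only two candidates, and the failure has probability close to one.

\begin{proposition}\label{lower}
Under~(\ref{cond}), there is $\delta=\delta(n,d,\eps)$ with $\delta^2\ge c\,\eps\kappa$ such that every criterion admits a pair $\theta,\theta'$ with $|\theta-\theta'|=\delta$ and
$$P_\theta\big(E_{\eps n}(\theta,\theta')\big)\ge1-e^{-cn\eps^2}.$$
\end{proposition}

Its main step is the following weaker statement.

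\begin{lemma}\label{polygon}
There are absolute constants $C_0,C_1\ge1$ such that the following holds. Suppose $d\ge C_0n$ and $n\eps^2\ge C_0\log(2n)$. Put $\delta^2=\eps\sqrt{d/n}$ and $k=C_1\eps n$. Then every criterion satisfies
$$p^*:=\sup_{|\theta-\theta'|=\delta}P_\theta\big(E_k(\theta,\theta')\big)>e^{-C_1n\eps^2}.$$
The criterion may also depend on an auxiliary random variable which is independent of the sample and has a law free of $\theta$. The probability then includes this variable.
\end{lemma}

\begin{proof}
We take $C_0\ge144$. The constants $c,C$ below do not depend on $C_0$.

\medskip\noindent\emph{Step 1: the shape of a clean configuration.} A configuration is a triple $(x,\theta,\theta')$ with $|\theta-\theta'|=\delta$. Translate it so that the sample mean is zero. Let $W$ be the centered sample and $V$ the span of its rows, and record
$$\omega=(W,\xi,\rho,\Delta,q),\quad\xi=\mathrm{proj}_V\theta,\quad\rho=|\theta-\xi|^2,\quad\Delta=\mathrm{proj}_V(\theta'-\theta),\quad q=\langle\theta,\theta'-\theta\rangle.$$
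The shape $\omega$ determines the configuration up to a rigid motion, reflections included. Fix a measurable representative $\mathcal C(\omega)$.

Let $\mathbb L$ be the law of the shape of $(X,0,\delta v)$, where $X\sim P_0$ and $v$ is independent and uniform on the unit sphere. Then $\dim V=n-1$, and the translated $\theta$ is $-\bar X\sim N(0,I_d/n)$, independent of $W$. Take as reference measure the law of $W$, followed by $N(0,I_V/n)$ for $\xi$, $N(0,\delta^2I_V/d)$ for $\Delta$, and Lebesgue measure for $(\rho,q)$. Write $\chi_p$ for the chi-squared density with $p$ degrees of freedom. Apply (F2) to the projection of $v$ on the $n$-dimensional span of $V$ and $\theta$. This shows that $\mathbb L$ has density
\begin{equation}\label{dens}
n\chi_{d-n+1}(n\rho)\cdot\frac{\sqrt d\,e^{-t^2/2}}{\delta\sqrt{2\pi\rho}}\cdot\frac{\chi_{d-n}(d-d|\Delta|^2/\delta^2-t^2)}{\chi_d(d)},\qquad t:=\frac{\sqrt d\,(q-\langle\xi,\Delta\rangle)}{\delta\sqrt\rho}.
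\end{equation}
Every $\omega$ at which~(\ref{dens}) is positive is the shape of a configuration.

\medskip\noindent\emph{Step 2: a periodic sequence of shapes.} Draw $W$ as above. By (F1), its nonzero singular values lie in $[\sqrt d/2,2\sqrt d]$ with probability at least $1-2e^{-n/2}$, and we continue only in this case. The pseudoinverse $W^+$ satisfies $\|W^+\|^2\le4/d$, and $WW^+$ is the projection on $\one^\perp$.

Put $m=\lceil1/\eps\rceil$ and $s^2=d/(8n)$, and read indices modulo $m$. Given $W$, draw independently
$$\Delta_0,\dots,\Delta_{m-1}\sim N(0,\delta^2I_V/d),\qquad q\sim\mathrm{Unif}\Big[0,\frac{\delta}{\sqrt n}\Big],\qquad\lambda\sim\mathrm{Unif}\Big[\frac dn,\frac{d+\sqrt d}{n}\Big].$$
Let $\bar\Delta$ be the mean of the $\Delta_j$, and set
$$a_j=\sum_{l=1}^{m-1}\Big(1-\frac lm\Big)\Delta_{j-l},\qquad\beta=(q+\delta^2/2)\one-W\bar\Delta.$$
Note that $a_j$ does not involve $\Delta_j$, and that $a_{j+1}-a_j=\Delta_j-\bar\Delta$.

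Using fresh randomness, let $b_0,\dots,b_{m-1}$ be the vectors supplied by Lemma~\ref{saw} for this $\beta$, so that $b_{j+1}-b_j=\beta+J_j$. Given all the earlier variables, each $b_j$ is $N(0,s^2I_n)$, and so it is independent of them. Let $\bar b_j$ be the mean of its coordinates.

Given $W$, the covariances of $a_j$ and $W^+b_j$ do not depend on $j$. Both are at most $I_V/(2n)$, because $m\delta^2/d\le1/(2n)$ and $4s^2/d=1/(2n)$. We may therefore draw a centered normal vector $\xi^*\in V$, conditionally independent of the other variables, whose covariance is $I_V/n$ minus their sum. Define
$$\xi_j=\xi^*+a_j-W^+b_j,\qquad\rho_j=\lambda+2\bar b_j-|\xi_j|^2,\qquad\omega_j=(W,\xi_j,\rho_j,\Delta_j,q).$$
Given $W$, the variables $\xi_j,\Delta_j,q$ are independent and $\xi_j\sim N(0,I_V/n)$. The variable $\lambda$ enters only through $\rho_j$. Hence the density of $\omega_j$ with respect to the reference measure is at most
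\begin{equation}\label{densup}
(n/\sqrt d)(\sqrt n/\delta).
\end{equation}

\medskip\noindent\emph{Step 3: comparison with the clean law.} Let $\mathcal G$ be the event that the singular value bounds hold, that $|\bar\Delta|^2\le2\eps n\delta^2/d$, and that for every $j$,
\begin{gather}
\big|n|\xi_j|^2-(n-1)\big|\le\eps n,\quad\Big|\frac{d|\Delta_j|^2}{\delta^2}-(n-1)\Big|\le\eps n,\quad|\bar b_j|\le\eps s,\quad|\langle\xi_j,\Delta_j\rangle|\le\eps\delta,\label{good1}\\
|\operatorname{supp}J_j|\le C\eps n,\qquad|J_j|^2\le C\eps d.\label{good2}
\end{gather}
The bound on $\bar\Delta$ and each bound in~(\ref{good1}) fail with probability at most $Ce^{-cn\eps^2}$, by normal and chi-squared tail estimates. The bound on $\bar\Delta$ gives
$$|\beta|\le\delta+\sqrt n\,\delta^2/2+3\delta\sqrt{\eps n}\le8\eps s\sqrt n,$$
so Lemma~\ref{saw} controls~(\ref{good2}). As $m\le2\sqrt n$, we get $\Pr(\mathcal G)\ge1-Cme^{-cn\eps^2}\ge1/2$ for large $C_0$.

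On $\mathcal G$ we have
\begin{equation}\label{rho}
|n\rho_j-(d-n+1)|\le3\eps\sqrt{nd},\qquad d/2\le n\rho_j\le2d.
\end{equation}
Consequently $|t|\le3\eps\sqrt n$ in~(\ref{dens}), and the argument of $\chi_{d-n}$ is within $11\eps n$ of $d-n$. By (F2), the density~(\ref{dens}) at $\omega_j$ is at least $e^{-Cn\eps^2}$ times~(\ref{densup}). Thus, for every measurable $h\ge0$,
\begin{equation}\label{dom}
\E[h(\omega_j)1_{\mathcal G}]\le e^{Cn\eps^2}\int h\,d\mathbb L.
\end{equation}

\medskip\noindent\emph{Step 4: a closed polygon.} Work on $\mathcal G$. Since $W^+\beta=-\bar\Delta$, we have $\xi_{j+1}-\xi_j=\Delta_j-W^+J_j$. By (\ref{good1})--(\ref{rho}), for large $C_0$,
$$|\xi_{j+1}-\xi_j|^2+(\sqrt{\rho_{j+1}}-\sqrt{\rho_j})^2\le\frac{4n\delta^2}{d}+C\eps\le\delta^2\le(\sqrt{\rho_{j+1}}+\sqrt{\rho_j})^2.$$
So there is an angle $\gamma_j$ such that $\xi_j+\sqrt{\rho_j}\,e$ and $\xi_{j+1}+\sqrt{\rho_{j+1}}\,e'$ are exactly $\delta$ apart whenever $e,e'$ are unit vectors in $V^\perp$ at angle $\gamma_j$. In a fixed plane of $V^\perp$, turn a unit vector successively through $\gamma_0,\dots,\gamma_{m-1}$, and then through $-\gamma_0,\dots,-\gamma_{m-1}$. This gives unit vectors $e_0,\dots,e_{2m}=e_0$. The points
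$$\theta_j=\xi_j+\sqrt{\rho_j}\,e_j,\qquad0\le j\le2m,$$
form a closed polygon with sides of length $\delta$. Only $e_j$ and $\theta_j$ have period $2m$ rather than $m$.

Put $y(\theta)=\frac12|\theta|^2\one-W\theta$, so that $|W_i-\theta|^2=|W_i|^2+2y_i(\theta)$. Our definitions give $y(\theta_j)=\frac\lambda2\one-W(\xi^*+a_j)+b_j$, and therefore
$$y(\theta_{j+1})=y(\theta_j)+(q+\delta^2/2)\one-W\Delta_j+J_j.$$
For $0\le j<2m$, choose $\tilde\theta_j$ so that $(W,\theta_j,\tilde\theta_j)$ has shape $\omega_j$. Directly from the definition of the shape,
$$y(\tilde\theta_j)=y(\theta_j)+(q+\delta^2/2)\one-W\Delta_j.$$
Every row $W_i$ with $i\notin\operatorname{supp}J_j$ is thus equidistant from $\tilde\theta_j$ and $\theta_{j+1}$, and so is $\theta_j$. Let $R_j$ be the reflection exchanging $\tilde\theta_j$ and $\theta_{j+1}$, or the identity if they coincide. It fixes all these points. For large $C_1$ we conclude that
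\begin{equation}\label{refl}
W\in\mathcal N_k(R_jW),\qquad(R_jW,\theta_j,\theta_{j+1})\text{ is congruent to }\mathcal C(\omega_j).
\end{equation}

\medskip\noindent\emph{Step 5: averaging.} Let $T_\sigma$ be a random rigid motion, consisting of a Haar orthogonal map followed by an independent $N(0,\sigma^2I_d)$ translation. Define
$$\Pi_\sigma(x,\theta,\theta')=\Pr\big(T_\sigma x\in E_k(T_\sigma\theta,T_\sigma\theta')\big),$$
where the probability is over $T_\sigma$ and any auxiliary variable. For a fixed rigid motion $R$, the laws of $T_\sigma R$ and $T_\sigma$ merge in total variation as $\sigma\to\infty$. So the values of $\Pi_\sigma$ at two congruent configurations differ by $o(1)$. Since $\E\,\Pi_\sigma(X,0,\delta v)\le p^*$, dominated convergence gives
$$\limsup_{\sigma\to\infty}\int\Pi_\sigma(\mathcal C(\omega))\,\mathbb L(d\omega)\le p^*.$$

The numbers $S(T_\sigma W,T_\sigma\theta_j)$ cannot increase strictly all the way around a closed polygon. By~(\ref{refl}), on $\mathcal G$ we have $\sum_{j<2m}\Pi_\sigma(R_jW,\theta_j,\theta_{j+1})\ge1$, and hence
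$$\liminf_{\sigma\to\infty}\sum_{j<2m}\Pi_\sigma(\mathcal C(\omega_j))\ge1.$$
Fatou's lemma and~(\ref{dom}) now yield $1/2\le2me^{Cn\eps^2}p^*$. This proves the lemma for large $C_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lower}]
Put $\eps_0=\eps/(2C_1+2)$, $\ell=\lceil C_0n/d\rceil$ and $n'=\lfloor n/\ell\rfloor$. If $C_*$ is large, then
$$\ell\le\frac{2C_0n}{N},\qquad\frac N{4C_0}\le n'\le\min\Big\{n,\frac d{C_0}\Big\},\qquad n'\eps_0^2\ge C_0\log(2n'),\qquad\ell\le\eps_0n.$$
Split the sample into $n'$ blocks of size $\ell$, and replace the fewer than $\ell$ remaining rows by zero. The block means, multiplied by $\sqrt\ell$, are a sample from $N(\sqrt\ell\,\theta,I_d)$. They are independent of the residuals within blocks, whose law is free of $\theta$. Regard $S$ as a criterion for this smaller sample, with the residuals as the auxiliary variable. Changing one block mean amounts to translating $\ell$ rows.

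Lemma~\ref{polygon} now gives a pair with
$$|\theta-\theta'|^2=\frac{\eps_0}{\ell}\sqrt{\frac d{n'}}\ge\eps_0\sqrt{\frac{d}{n\ell}}\ge\frac{\eps_0\kappa}{\sqrt{2C_0}},\qquad P_\theta\big(E_{(C_1+1)\eps_0n}(\theta,\theta')\big)\ge e^{-C_1n\eps_0^2}.$$
By (F3), with probability at least $1-e^{-2n\eps_0^2}$ the sample can be brought into this event by changing at most $(C_1+1)\eps_0n$ further rows. The total number of changes is at most $\eps n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The hypotheses give $\eps^2\log(1/\eps)\le\eps\kappa$ and $2e^{-n/2}\le1/8$. The upper bound follows from Proposition~\ref{upper} with $\eta=1/8$. Proposition~\ref{lower}, applied to the model $\{\theta,\theta'\}$, gives $r(S)^2\ge c\eps\kappa$. Finally, for $2\le M\le e^d$ the classical two-point and Fano bounds give $r(S)^2\ge c(\log M)/n$, even without contamination~\cite[Chapter 2]{Tsy}.
\end{proof}

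\begin{remark}
Penalization does not help an invariant divergence. If $S$ is invariant under rigid motions, Proposition~\ref{lower} holds for \emph{every} pair at distance $\delta$. This covers the FDPD class, disparities with spherical kernels, Wasserstein distances and halfspace depth. Consider the variable selection model consisting of $0$ and the $d$ coordinate vectors multiplied by $\delta$, and add any data-free penalty to $S$. Between $0$ and one of the nonzero candidates, let the one with the larger penalty be true. With probability at least $1-e^{-cn\eps^2}$, outliers can prevent it from being the unique minimizer. For fixed $\eps$ and $d=n^2$ the signal $\delta$ grows like $n^{1/4}$, and coordinatewise medians identify it with probability tending to one.
\end{remark}

\begin{remark}
The lower bound uses only the fact that $S(x,\cdot)$ ranks the candidates, so breaking ties by a fixed Borel ordering changes nothing. The criteria in Proposition~\ref{upper} search over subsets, and we make no claim about their computational cost.
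\end{remark}

\begin{remark}
If $d/n<\eps\log(1/\eps)$ and the other hypotheses of Theorem~\ref{main} hold, our bounds together with the classical lower bound $c\eps^2$ of~\cite{CGR2} determine $\inf_Sr(S)^2$ only up to a factor $\log(1/\eps)$. We do not determine the rate when~(\ref{cond}) fails.
\end{remark}

\section{Independent Contamination}

The outliers used above depend on the clean sample. We now show that a nearly linear sample size remains necessary in Huber's model, where the observations are independent.

\begin{proposition}\label{huber}
Fix $\eps$, $\delta>0$ and $\gamma\in(0,1)$. For all sufficiently large $d$, all $n\le d^{1-\gamma}$ and every criterion $S$, there are $\theta,\theta'$ with $|\theta-\theta'|=\delta$ and a distribution $Q$ with the following property. If the rows of $X$ are drawn independently from $(1-\eps)N(\theta,I_d)+\eps Q$, then
$$\Pr\big(S(X,\theta')\le S(X,\theta)\big)\ge\eps/2.$$
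\end{proposition}

\begin{proof}
Let $m=\lfloor1/\eps\rfloor+1$, so that $\eps/2<1/m<\eps$. Let $\theta_1,\dots,\theta_m$ be the coordinate vectors of $\R^m\subset\R^d$ multiplied by $\delta/\sqrt2$, with indices modulo $m$. Let $H_j\subset\R^m$ be the hyperplane through $\theta_j$ orthogonal to $\theta_{j+1}-\theta_j$. Any $m-1$ of these normal vectors are linearly independent, so for each $a$ we can choose $\mu_a\in\bigcap_{j\ne a}H_j$.

Fix an integer $K\ge4/\gamma$, and write $[y]$ for the unit mass at $y$. For $a\ne j$, apply Lagrange interpolation at the points $\theta_j+iR(\mu_a-\theta_j)$, $0\le i\le K$. It expresses the value at $\mu_a$ of any polynomial of degree at most $K$ as a fixed combination of its values at these points. The coefficients tend to $(1,0,\dots,0)$ as $R\to\infty$. Hence $[\mu_a]-[\theta_j]$ has the same moments up to degree $K$ as a finitely supported signed measure $\nu_{aj}$ on $H_j$ of arbitrarily small total variation. Put
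$$\Lambda=\frac1Z\Big(\sum_a[\mu_a]+\sum_j\sum_{a\ne j}|\nu_{aj}|\Big),\qquad\Lambda_j=\Lambda+\frac1Z\sum_{a\ne j}\big([\theta_j]-[\mu_a]+\nu_{aj}\big),$$
where $Z$ normalizes $\Lambda$. Both are probability measures. Taking $Z$ close enough to $m$ gives $\Lambda_j\ge(1-\eps)[\theta_j]$. Moreover $\Lambda_j-\Lambda$ is supported on $H_j$ and annihilates polynomials of degree at most $K$. None of these choices depends on $d$.

Let $Y$ have independent rows with law $\Lambda*N(0,I_d)$, and let $T_\sigma$ be as in Step 5 above. Going around the polygon, we find $j$ such that
$$\Pr\big(S(T_\sigma Y,T_\sigma\theta_{j+1})\le S(T_\sigma Y,T_\sigma\theta_j)\big)\ge1/m.$$
Let $O$ be Haar distributed among the rigid motions fixing both $\theta_j$ and $\theta_{j+1}$. For large $\sigma$, replacing $T_\sigma$ by $T_\sigma O$ changes this probability arbitrarily little. Now apply Lemma~\ref{hidden} with the origin at $\theta_j$. Replacing $\Lambda$ by $\Lambda_j$ changes the law of $OY$ by at most a constant times $n(n/d)^{(K+1)/4}\le d^{-\gamma}$. For large $d$ the probability therefore still exceeds $\eps/2$. Fix a value $T$ of $T_\sigma O$ for which this holds conditionally, and take $\theta=T\theta_j$ and $\theta'=T\theta_{j+1}$.
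\end{proof}

\begin{remark}
Let $\Phi$ be the standard normal distribution function, and suppose $2\Phi(\delta/2)-1>2\eps$. A majority vote across the bisecting hyperplane then reaches any fixed error probability with a sample size free of $d$. The Kolmogorov distance over halfspaces is a criterion which does so with $O(d)$ observations, by the Vapnik--Chervonenkis inequality. Thus the exponent of $d$ in Proposition~\ref{huber} is sharp. The order $\eps$ of the probability is also sharp for large $\delta$, since the criterion $|x_1-\theta|$ errs with probability at most $\eps+\Phi(-\delta/2)$.
\end{remark}

These results settle, up to constants and within the range of Theorem~\ref{main}, what a search for better divergences can achieve for a normal mean. Leaving the FDPD class can reduce the contamination term from at least $\eps^2d$ to $\eps\kappa$. Any further reduction requires an objective function which uses the competing candidates.

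\section{Appendix}

We use three standard facts.

\begin{itemize}
\item[(F1)] If $z\sim N(0,I_p)$, then $\Pr(|z|>\sqrt p+\sqrt{2u})\le e^{-u}$. If $n\le d$, the singular values of a standard normal matrix with $d$ columns and at most $n$ rows lie within $2\sqrt n$ of $\sqrt d$ with probability at least $1-2e^{-n/2}$; see~\cite{DS}.
\item[(F2)] For $p\ge3$, Stirling's formula gives $\chi_p(p)\le C/\sqrt p$, and $\chi_p(y)\ge cp^{-1/2}e^{-(y-p)^2/p}$ for $|y-p|\le p/2$. By Bayes' rule, the first $n<d$ coordinates $g$ of a uniform point on the sphere of radius $\sqrt d$ have density $\chi_{d-n}(d-|g|^2)/\chi_d(d)$ with respect to $N(0,I_n)$.
\item[(F3)] Let a set have probability at least $e^{-a}$ under a product of $n$ probability measures. The Hamming distance to it exceeds $\sqrt{na/2}+t$ with probability at most $e^{-2t^2/n}$. This follows from the bounded differences inequality~\cite{McD}.
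\end{itemize}

The next lemma constructs a version of $\frac12\one^\top A\one$ on which each index has bounded influence. It keeps logarithmic factors out of Proposition~\ref{upper} when $d\ge n$.

\begin{lemma}\label{lemF}
For a symmetric $n\times n$ matrix $A$ with $\|A\|\le1/4$, the equations $w_i=1/(1+(Aw)_i^2)$ have a unique solution $w=w(A)\in(0,1]^n$, and $w^\top\one\ge15n/16$. The function
$$F(A)=\sum_{i=1}^n\arctan\big((Aw)_i\big)-\tfrac12w^\top Aw$$
has the following properties.
\begin{itemize}
\item[(a)] Setting one row and the corresponding column to zero changes $F$ by at most $\pi$.
\item[(b)] If $\|A\|+|a|^2\le1/4$, then $\frac29(a^\top w(A))^2\le F(A+aa^\top)-F(A)\le\frac89(a^\top w(A))^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $1/(1+y^2)$ is $1$-Lipschitz, so the equations define a contraction. Its fixed point is smooth in $A$ by the implicit function theorem, and $w^\top\one\ge n-|Aw|^2\ge15n/16$. Along a smooth path $A(t)$, the terms involving the derivative of $w$ cancel, leaving
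\begin{equation}\label{deriv}
\frac{d}{dt}F(A(t))=\tfrac12w(t)^\top A'(t)w(t).
\end{equation}

For (a), take $A(t)=D_tAD_t$ for $0\le t\le1$, where $D_t$ multiplies coordinate $j$ by $t$. Put $b(t)=D_tw(t)$ and $g(t)=(Ab(t))_j$. Then~(\ref{deriv}) equals $g(t)/(1+t^2g(t)^2)$. We have $b_j\in[0,1]$, and $b_i=1/(1+(Ab)_i^2)$ for $i\ne j$. Therefore $|b(t)-b(0)|\le1+\frac14|b(t)-b(0)|$, which gives $|g(t)-g(0)|\le1/3$. If $|g(0)|\le1$, the total change in $F$ is at most $4/3$. Otherwise it is at most
$$\int_0^\infty\frac{\frac43|g(0)|}{1+(\frac23tg(0))^2}\,dt=\pi.$$

For (b), take $A(t)=A+taa^\top$. Then
$$|w(t)-w(0)|\le\tfrac14|w(t)-w(0)|+|a|\,|a^\top w(0)|.$$
Hence $|a^\top w(t)-a^\top w(0)|\le\frac13|a^\top w(0)|$. Integrating~(\ref{deriv}), which now equals $\frac12(a^\top w(t))^2$, proves the claim.
\end{proof}

The next construction writes the normal law as a mixture of uniform laws, as in Wilson's layered coupling~\cite{Wil}.

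\begin{lemma}\label{saw}
Let $\beta\in\R^n$ and $s>0$, and let $m\ge1/\eps$ be an integer. There are random vectors $b_j$, indexed modulo $m$ and each distributed as $N(0,s^2I_n)$, with the following property. Put $J_j=b_{j+1}-b_j-\beta$. If $|\beta|\le8\eps s\sqrt n$, then for each $j$, with probability at least $1-e^{-\eps n}$,
$$|\operatorname{supp}J_j|\le C\eps n,\qquad|J_j|^2\le C\eps ns^2.$$
\end{lemma}

\begin{proof}
Treat the coordinates independently. Let $R_i$ be the length of an $N(0,s^2I_3)$ vector. Given $R_i$, let $U_i$ be uniform on $[-R_i,R_i)$, and let $\tau_i$ be independent and uniform on $\{0,\dots,m-1\}$. Define $b_{j,i}$ to be the point of $[-R_i,R_i)$ congruent modulo $2R_i$ to
$$U_i+\big((j+\tau_i)\bmod m\big)\beta_i.$$
Given $R_i$ and $\tau_i$, this point is uniform on the interval. One coordinate of a uniform point on a sphere in $\R^3$ is uniform as well, so $b_{j,i}\sim N(0,s^2)$.

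Given $R_i$, the probability that $J_{j,i}\ne0$ is at most $1/m+|\beta_i|/(2R_i)$, and always $|J_{j,i}|\le2R_i+|\beta_i|$. Put $H_i=1_{\{J_{j,i}\ne0\}}(1+R_i^2/s^2)$. The density of $R_i/s$ is proportional to $r^2e^{-r^2/2}$, so $\E e^{H_i/4}\le1+C(1/m+|\beta_i|/s)$. Since $\sum_i|\beta_i|\le8\eps sn$, Markov's inequality gives $\sum_iH_i\le C\eps n$ with probability at least $1-e^{-\eps n}$. Finally, $|\operatorname{supp}J_j|\le\sum_iH_i$ and $|J_j|^2\le8s^2\sum_iH_i+2|\beta|^2$.
\end{proof}

The idea of hiding a moment-matched distribution by a random rotation comes from~\cite{DKS}. The version below compares two such distributions, neither of which need be close to a normal law.

\begin{lemma}\label{hidden}
Let $\Lambda,\Lambda'$ be finitely supported probability measures on $\R^m\subset\R^d$, and let $e\in\R^m$ be a unit vector. Suppose $\nu=\Lambda-\Lambda'$ is supported on $e^\perp$ and annihilates polynomials of degree at most $K$. Let $O$ be Haar distributed among the orthogonal maps fixing $e$. Put $X_i=O\mu_i+Z_i$ for $i\le n$, with $Z_i\sim N(0,I_d)$ and all ingredients independent. The laws of $X$ for $\mu_i\sim\Lambda$ and for $\mu_i\sim\Lambda'$ differ in total variation by at most $Cn(n/d)^{(K+1)/4}$. Here the constants may depend on $\Lambda,\Lambda'$ and $K$.
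\end{lemma}

\begin{proof}
Change the law of one $\mu_i$ at a time. Condition on $(\mu_l,X_l)_{l\ne i}$, and let $\varpi$ be the resulting conditional law of $O$. The difference between the two conditional laws of $X_i$ has density
$$D(x)=\iint e^{\langle Oy,x\rangle-|y|^2/2}\,\nu(dy)\,\varpi(dO)$$
with respect to $N(0,I_d)$. Let $O'$ be a conditionally independent draw from $\varpi$. Then
$$\E\|D\|_{L^2}^2=\E\iint e^{\langle Oy,O'y'\rangle}\nu(dy)\nu(dy')\le C\max_{y,y'\in\operatorname{supp}\nu}\E|\langle Oy,O'y'\rangle|^{K+1},$$
because the Taylor terms of degree at most $K$ vanish and the exponent is bounded.

Consider the modified experiment in which the $X_l$, $l\ne i$, are pure noise, and $O'$ is generated from $(\mu_l,X_l)_{l\ne i}$ by the same rule. There $O$ is independent of $O'$, so concentration on the sphere gives $\Pr(|\langle Oy,O'y'\rangle|>t)\le2e^{-cdt^2}$. The likelihood ratio of the actual experiment to the modified one has second moment at most $e^{Cn}$. By the Cauchy--Schwarz inequality, the actual probability is at most $2e^{Cn-cdt^2}$. Integrating this tail gives $\E\|D\|_{L^2}^2\le C(n/d)^{(K+1)/2}$. Each of the $n$ changes therefore costs at most $C(n/d)^{(K+1)/4}$ in total variation.
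\end{proof}

\end{document}
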